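\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rad}{\mathrm{Rad}}

\title{The Capacitated Covering Path Problem:\\ Exact Asymptotic Costs in a Rectilinear Model of School Bus Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the covering path problem for a fleet of buses with limited capacity. Students are spread continuously over a polygon of size $n$, distances are rectilinear, and stops may be placed anywhere. Each student must be within distance $k$ of a stop, and buses, length and stops all have a price. When the capacity tends to infinity and is $o(n)$, we determine the optimal cost up to $o(n^2)$ for every polygon and every positive Lipschitz density. It is the classical radial term plus a closed-form constant times the area. The constant is the single-bus cost per unit area, averaged over all prices of length between zero and the true price. Every plan that attains it must space its stops according to an explicit increasing function of the load on board. If $k$ is an integer and stops must lie at grid intersections, the constant is determined within a factor $1+1/k$. We then let the capacity, and a limit on route duration, be of order $n$. For uniform demand on a balanced region, such as a rectangle with the school at its center or at a corner, we prove that the scaled optimal cost converges. A second-order cone program whose size does not depend on $n$ gives the limit to any accuracy. All upper bounds come from explicit route systems.
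\end{abstract}

\textbf{Keywords:} covering path problem; school bus routing; capacitated vehicle routing; continuous approximation

\section{Introduction}\label{sec:intro}

A school district that plans its bus service decides where the stops are, which bus serves each student, and in which order each bus visits its stops. The three decisions interact. Closely spaced stops let a bus collect students from a wide band of streets, which saves distance but takes time. Limited seating forces the district to use many buses, each of which must also reach the school. Our goal is to find the cost of the best joint decision, and the routes that achieve it, in a large district with rectilinear streets.

Zeng, Chopra and Smilowitz \cite{ZCS} isolate the single-bus core of this task, the covering path problem on a grid (CPPG). They bound the trade-off between path length and stop count, and show that up-and-down paths attain the bound asymptotically when stop locations are unrestricted. They name the capacitated multi-vehicle problem as the next step. We study that problem in their continuous setting.

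Throughout, $\|\cdot\|$ is the $l_1$ norm, $|\cdot|$ is area, and $\B(x)=\{y:\|y-x\|\le k\}$ for a coverage radius $k>0$. The school is at the origin. Students live in a region $D$ with density $\delta$, and $\mu(U)=\int_U\delta$.

\begin{definition}[\textbf{Route and plan}]\label{def:plan}
A route is a sequence of stops $x_1,\dots,x_T\in\R^2$ followed by the school $x_{T+1}=0$. Its legs have lengths $d_i=\|x_{i+1}-x_i\|$, and its length is $L=\sum_{i=1}^T d_i$. A plan is a finite family of routes together with a partition of $D$ into measurable zones, one for each route, such that the zone $Z$ of a route is contained in $\bigcup_{i\le T}\B(x_i)$. The route has load $\mu(Z)$, duration $L+\tau T$ and cost $\varphi+\alpha L+\beta T$.
\end{definition}

Here $\alpha,\beta>0$ are the prices of length and of a stop, $\varphi\ge0$ is the price of a bus, and $\tau\ge0$ is the dwell time.

\medskip
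\textbf{Cap-CPPG (Capacitated CPPG).} Find the infimum $\OPT$ of the total cost over all plans in which every load is at most $Q$ and every duration is at most $H$.
\medskip

Let $D$ have size $n$ and area $N$. Our first result (Theorem \ref{thm:small}) concerns $Q\to\infty$ with $Q=o(n)$, $\varphi=O(n)$ and $H=\infty$. For every polygonal shape, school location and positive Lipschitz density profile,
\begin{equation}\label{eq:main}
\OPT=\frac1Q\int_D(\varphi+\alpha\|x\|)\,d\mu(x)+\kappa N+o(N),
\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa=\frac{\alpha}{4k}+\frac{\beta}{4k^2}+\frac{\sqrt\beta\,(\beta+4k\alpha)^{3/2}-\beta^2}{24k^3\alpha}.
\end{equation}
The formula has a simple explanation. When a fraction $t$ of the seats is taken, a fraction $t$ of the distance driven is already paid for by the integral in \eqref{eq:main}. The bus therefore faces the single-bus problem with the price of length reduced to $\alpha(1-t)$. Its best stop spacing is
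\begin{equation}\label{eq:spacing}
\frac{4k}{1+\sqrt{1+4k\alpha(1-t)/\beta}},
\end{equation}
so the stops spread out and the band that it serves narrows as it fills. We show that such tapered routes can be fitted together with negligible waste. We also show that every plan within $o(N)$ of the optimum follows \eqref{eq:spacing} in mean square, once legs are truncated at length $2k$.

Our second result (Theorem \ref{thm:crit}) concerns $Q$ and $H$ of order $n$. A bus now collects students along a substantial part of its trip, and collection can no longer be separated from line haul. We assume uniform demand and a region that is \emph{balanced} around the school, for example a rectangle with the school at its center or at a corner. We prove that $\OPT/n^2$ converges and that the planar problem reduces to a convex program in which location is described only by distance to the school. As a consequence, the center of a rectangular district is an asymptotically best site for the school.

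Section \ref{sec:lit} discusses earlier work, and Section \ref{sec:settings} fixes the scaling and collects the single-bus tools. Sections \ref{sec:small} and \ref{sec:crit} treat the two ranges of capacity. Section \ref{sec:conc} lists what remains open.

\section{Literature Review}\label{sec:lit}

The problem joins two lines of research, on covering routes and on capacitated routing. Park and Kim \cite{PK} survey the school bus application.

\subsection{Covering paths and continuous location}

Covering routes go back to Current and Schilling \cite{CS}. We use two ideas from \cite{ZCS}: the bound on the area that a stop adds to its neighbor on the path, and the staggered rows that attain this bound. The same authors consider one path on non-rectangular grids in \cite{ZSC}. Banerjee and Smilowitz \cite{BS} develop planning approximations for covering routes in school transportation. Fan \cite{Fan} proves a limit law for one covering route through random demand. The dense limit of that law is the single-bus constant of our Lemma \ref{lem:unit}. Fleet size is estimated there by a heuristic, and the capacitated extension is listed as open.

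Carlsson and Jia \cite{CJ}, Xie and Ouyang \cite{XO}, and Chen and Xie \cite{CX} study related location problems in which walking is priced instead of bounded. Elongated hexagonal service areas appear in the last two. The lower bounds in these papers do not involve the load of a vehicle along its route.

\subsection{Capacitated vehicle routing}

The radial lower bound and the method of cutting one long tour into routes are due to Haimovich and Rinnooy Kan \cite{HR}, and we use both. Daganzo \cite{Dag} and Newell and Daganzo \cite{ND} approximate the cost of capacitated routing by a radial term plus a local term, using zones elongated toward the depot. Their local constants come from particular designs. For random points, the rigorous analyses in \cite{MZ,NZ} give bounds and approximation ratios rather than the value of the local constant.

The result closest to our first lower bound is that of M\"omke and Zhou \cite{MoZ}. In unweighted graphs with unit demands, they show that the optimum exceeds the radial bound by about half the number of customers or more. The same factor $1/2$ appears in \eqref{eq:kappa} as $\beta\to0$. On a single transit line, Vuchic and Newell \cite{VN} find that the best station spacing depends on the passengers accumulated, because stops delay those on board. Our objective has no such delay term, and \eqref{eq:spacing} is caused by capacity alone.

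Our contribution is to give matching lower and upper bounds when stops, zones and routes are chosen together. To our knowledge, this has not been done before for capacitated covering routes in either range of capacity.

\section{Characterizing Cap-CPPG Problem Settings}\label{sec:settings}

\subsection{Scaling the region}

Fix a polygon $\Omega$, by which we mean a finite union of triangles. It need not contain the school. Fix a Lipschitz function $\delta_0$ on $\R^2$ that is bounded between two positive constants. We take
\[
D=n\Omega,\qquad N=|D|,\qquad \delta(x)=\delta_0(x/n),
\]
and keep $k,\alpha,\beta,\tau$ fixed as $n$ grows. Implicit constants may depend on all of these fixed data. Routes are allowed to leave $D$. This makes no difference for an axis-parallel rectangle containing the school, since projection onto the rectangle increases no distance. The \emph{radial cost} of a set $U\subseteq D$ is
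\[
\Rad(U)=\frac1Q\int_U(\varphi+\alpha\|x\|)\,d\mu(x).
\]

\subsection{Covering with one bus}

For $0\le d\le 2k$ put $w(d)=2k-d/2$ and $f(d)=d\,w(d)$. For $d>2k$ put $f(d)=2k^2$. The function $f$ is concave and nondecreasing. Parts (a) and (b) of the next lemma restate the geometry of \cite[Section 4]{ZCS}.

\begin{lemma}\label{lem:geom}
(a) For all $x,y$ we have $|\B(x)\setminus\B(y)|\le f(\|x-y\|)$.

(b) Let $0<d\le2k$ and $w=w(d)$. The translates of $\{(x,y):|x|+|y|\le k,\ |y|\le d/2\}$ by the lattice $\Lambda_d=\{(iw,(j+i/2)d):i,j\in\Z\}$ tile the plane. Each tile has area $f(d)$ and is covered by a stop at its center.

(c) An axis-parallel rectangle of width $W$ and height $\lambda$ meets tiles in at most $W/w+3$ vertical rows, and it meets at most $\lambda/d+2$ tiles in each row.
\end{lemma}

\emph{Proof of Lemma \ref{lem:geom}.} In the coordinates given by the sum and the difference of the usual ones, areas double and the two diamonds become squares of side $2k$. They are displaced by at most $d=\|x-y\|$ in each coordinate. For $d\le2k$ the diamonds therefore share an area of at least $(2k-d)^2/2=2k^2-f(d)$, which gives (a).

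The tile in (b) is a centrally symmetric hexagon, or a diamond if $d=2k$, with vertices $(\pm k,0)$ and $(\pm(k-d/2),\pm d/2)$. Its opposite sides are matched by the translations $(0,d)$ and $(w,\pm d/2)$, which generate $\Lambda_d$. Part (c) follows because a tile extends $k\le w$ to each side of its center and $d/2$ above and below it. \qed

\medskip
The stops of one row in (c), visited in order, form a \emph{type-$d$ traversal} of the rectangle. Horizontal traversals are defined by symmetry. For a price of length $a\ge0$, let
\begin{equation}\label{eq:c}
c(a)=\frac{\big(\sqrt\beta+\sqrt{\beta+4ka}\big)^2}{8k^2},\qquad
d^*(a)=\sqrt{\frac{2\beta}{c(a)}}=\frac{4k}{1+\sqrt{1+4ka/\beta}}\in(0,2k].
\end{equation}
These are the least cost per unit area of a single bus and the spacing that attains it.

\begin{lemma}\label{lem:unit}
For all $a,d\ge0$,
\[
ad+\beta\ \ge\ c(a)f(d)+\frac{\beta}{4k^2}\big(\min\{d,2k\}-d^*(a)\big)^2,
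\]
with equality at $d=d^*(a)$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:unit}.} The number $c=c(a)$ satisfies $2kc-\sqrt{2\beta c}=a$. Hence $ad+\beta-cf(d)=\frac c2(d-d^*(a))^2$ for $d\le 2k$. Moreover $c\ge c(0)=\beta/(2k^2)$. For $d\ge2k$ the left side of the claim is nondecreasing in $d$ and the right side is constant. \qed

\medskip
Integrating \eqref{eq:c} shows that the constant in \eqref{eq:kappa} is
\begin{equation}\label{eq:avg}
\kappa=\int_0^1\gamma(t)\,dt,\qquad\text{where }\ \gamma(t)=c(\alpha(1-t)).
\end{equation}
The function $\gamma$ is positive, decreasing and Lipschitz on $[0,1]$.

In all lower bounds we use the following \emph{boarding convention}. Students in $\B(0)$ are ignored. Every other student in the zone of a route boards at the last stop of that route that covers the student. Let $Z_i$ be the set of those who board at $x_i$. Then $Z_i\subseteq\B(x_i)\setminus\B(x_{i+1})$, so
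\begin{equation}\label{eq:board}
|Z_i|\le f(d_i)\qquad(1\le i\le T).
\end{equation}
The \emph{load factor} on leg $i$ is $t_i=\mu(Z_1\cup\dots\cup Z_i)/Q\in[0,1]$, and $t_0=0$.

\subsection{Splitting a covering path into routes}

The next lemma is the partitioning argument of \cite{HR}, adapted to covering. We use it for the students whom the main construction misses.

\begin{lemma}\label{lem:split}
Let $H=\infty$ and $Q\ge1$. Suppose that $U\subseteq D$ is covered by the $T$ stops of a path of length $L$, all within distance $O(n)$ of the school. Then $U$ can be served by at most $\mu(U)/Q+2$ routes at a cost of at most $\Rad(U)+\alpha L+\beta T+O(n^2/Q+n+\varphi)$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:split}.} Assign each point of $U$ to a stop that covers it, and let stop $x_i$ receive mass $m_i$. Lay these masses out in path order on an interval of length $\mu(U)$. Cut the interval at $\theta,\theta+Q,\theta+2Q,\dots$, where $\theta$ is uniform in $(0,Q)$. Since $\mu$ has no atoms, the parts correspond to zones of load at most $Q$. Each is served by a bus that follows its part of the path and then drives to the school.

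A cut at $x_i$ costs $\varphi+\alpha\|x_i\|+\beta$, because it ends one route and repeats one stop. The expected number of cuts at $x_i$ is $m_i/Q$. Every student is within distance $k$ of the assigned stop, so the cuts have expected cost $\Rad(U)+O(\mu(U)/Q)$. Ending the last route costs $\varphi+O(n)$. Some $\theta$ does at least as well as the expectation. \qed

\medskip
We also use the bound of Few \cite{Few}: any $M\ge1$ points in a square of side $O(n)$ lie on a path of length $O(n\sqrt M)$.

\section{Analysis of the Cap-CPPG with Small Capacity}\label{sec:small}

In this section $1\le Q\le n$ and $H=\infty$, and implicit constants do not depend on $Q$ or $\varphi$. We first prove a trade-off constraint for a whole fleet. We then build routes that meet it, and finally combine the two bounds.

\subsection{Trade-off constraint for a fleet}

The deviation of a plan from the spacing \eqref{eq:spacing} is measured by
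\[
\Delta=\frac{\beta}{4k^2}\sum_{\text{routes}}\ \sum_{i=1}^T\Big(\min\{d_i,2k\}-d^*\big(\alpha(1-t_i)\big)\Big)^2 .
\]

\begin{theorem}[\textbf{Trade-off constraint for small capacity}]\label{thm:lower}
There is a constant $C$ such that every feasible plan has cost at least
\[
\Rad(D)+\frac{\kappa N+\Delta}{1+CQ/n}-O\big(n^2/Q+\varphi\big).
\]
\end{theorem}

\emph{Proof of Theorem \ref{thm:lower}.} Fix a route. Put $m_i=\mu(Z_i)=O(1)$ and $Z=\bigcup_iZ_i$. We split the cost of the route into two parts,
\[
\Big(\varphi+\alpha\sum_it_id_i\Big)+E,\qquad\text{where }\ E=\sum_i\big(\alpha(1-t_i)d_i+\beta\big).
\]
Exchanging the order of summation gives $\sum_it_id_i=\frac1Q\sum_im_i(d_i+\dots+d_T)\ge\frac1Q\sum_im_i\|x_i\|$. Since $\sum_i m_i\le Q$ and $Z_i\subseteq\B(x_i)$, we get
\begin{equation}\label{eq:radpart}
\varphi+\alpha\sum_it_id_i\ \ge\ \Rad(Z)-O(|Z|/Q).
\end{equation}
Let $\Delta_Z$ be the contribution of the route to $\Delta$. Lemma \ref{lem:unit} with $a=\alpha(1-t_i)$, together with \eqref{eq:board}, gives
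\begin{equation}\label{eq:E}
E\ \ge\ \Delta_Z+\kappa|Z|+\sum_i(\gamma(t_i)-\kappa)|Z_i| .
\end{equation}

To bound the last sum, let $G(t)=\int_0^t(\gamma(s)-\kappa)\,ds$. This function is concave, and it vanishes at $0$ and $1$ by \eqref{eq:avg}. Also $G(t)=\int_t^1(\kappa-\gamma(s))\,ds$. Therefore
\begin{equation}\label{eq:G}
0\le G(t)\le\kappa(1-t).
\end{equation}
Put $v_i=1/\delta(x_i)$. Then $|Z_i|=m_i(v_i+O(1/n))$ and $|v_i-v_{i+1}|=O(d_i/n)$. As $\gamma$ is Lipschitz,
\[
(\gamma(t_i)-\kappa)m_i=Q\big(G(t_i)-G(t_{i-1})\big)+O(m_i/Q).
\]
Summing by parts, and using $Q\le n$ and \eqref{eq:G}, we obtain
\begin{align*}
\sum_i(\gamma(t_i)-\kappa)|Z_i|
&=Qv_TG(t_T)+Q\sum_{i<T}(v_i-v_{i+1})G(t_i)+O(|Z|/Q)\\
&\ge-O(Q/n)\sum_i(1-t_i)d_i-O(|Z|/Q)\\
&\ge-(CQ/n)E-O(|Z|/Q).
\end{align*}
With \eqref{eq:E}, this gives $(1+CQ/n)E\ge\kappa|Z|+\Delta_Z-O(|Z|/Q)$. We divide by $1+CQ/n$, add \eqref{eq:radpart}, and sum over the routes. The ignored set $\B(0)$ accounts for $O(1)$ of the area and $O(1+\varphi)$ of the radial cost. \qed

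\subsection{Near-optimal tapered routes}

To meet Theorem \ref{thm:lower}, a bus must drive toward the school, end its route full, and change its spacing as it fills. The difficulty is that neighboring rows interlock only if they have the same spacing. We resolve this by giving each spacing its own narrow column and moving each bus across the columns. Put
\[
\eta=Q^{-1/3}+(Q/n)^{1/2},\qquad K=\lceil Q^{1/3}\rceil,\qquad Y=\sqrt{Qn},
\]
and assume for now that $\eta$ is less than a small constant. Each of $1/K$, $K^2/Q$, $Q/Y$ and $Y/n$ is $O(\eta)$.

Divide the plane into \emph{panels} of width $K^2$ and height $Y$, with a panel corner at the school. Divide each panel into $K$ \emph{columns} of width $K$, numbered from left to right. Column $j$ uses the tiles of $\Lambda_{s_j}$, where
\[
s_j=d^*\big(\alpha(1-j/K)\big)\in[d^*(\alpha),2k],\qquad w_j=w(s_j).
\]
Call a vertical row of these tiles \emph{inner} if it lies between the two sides of the column. Column $j$ has $p_j\ge(K-2k)/w_j-1\ge(K-4k)/w_j$ inner rows, which we number $0,\dots,p_j-1$.

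\begin{definition}[\textbf{Tapered routes}]\label{def:taper}
Consider a panel contained in $D$ whose heights range over $[y_0,y_0+Y]$, with $y_0\ge0$. Panels below the school are treated symmetrically. Let $\bar\delta$ be the density at the center of the panel, let $C_1$ be a large constant, and put
\[
A=(1+C_1\eta)\frac{Q}{\bar\delta},\qquad \ell_j=\frac{A}{Kw_j},\qquad \lambda_j=\ell_1+\dots+\ell_j,\qquad g=\frac{A}{K(K-4k)},
\]
with $\lambda_0=0$. For $m=0,1,2,\dots$ let $z_m=y_0+Y-k-mg$. There is one route for each $m$ with $z_m-\lambda_K\ge y_0+k$. Its $j$th piece consists of the stops on inner row $(m\bmod p_j)$ of column $j$ whose heights lie in $(z_m-\lambda_j,\,z_m-\lambda_{j-1}]$. The bus visits pieces $1,\dots,K$ in this order, each from top to bottom, and then drives to the school. It collects the students in the tiles of its stops until its load reaches $Q$.
\end{definition}

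\begin{proposition}[\textbf{Feasibility of tapered routes}]\label{prop:feas}
The tiles of the tapered routes have disjoint interiors, and every tapered route has load exactly $Q$. The tiles that are served completely fill a fraction $1-O(\eta)$ of the panel.
\end{proposition}

\emph{Proof of Proposition \ref{prop:feas}.} All tiles of a $j$th piece lie in column $j$. If two routes use the same row of that column, their height intervals are offset by at least $p_jg\ge\ell_j$, so they share no stop.

A $j$th piece has $\ell_j/s_j+O(1)$ tiles, of total area $A/K+O(1)$. The density on the panel is $\bar\delta(1+O(\eta))$. The mass of each piece is therefore $(1+C_1\eta)(1+O(\eta))Q/K$, where the implicit constant does not depend on $C_1$. For $C_1$ large and $\eta$ small, the mass in the tiles of a route is at least $Q$ and at most $(1+O(\eta))Q$. So the bus fills, and all but $O(\eta Q)$ of its tiles are served completely.

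There are at least $(Y-O(Q))/g=(1-O(\eta))YK^2/A$ routes. The completely served tiles of each have area $(1-O(\eta))A$. This proves the last claim. \qed

\begin{proposition}[\textbf{Cost of a tapered route}]\label{prop:cost}
A tapered route with zone $Z$ costs at most $\Rad(Z)+(\kappa+O(\eta))|Z|$.
\end{proposition}

\emph{Proof of Proposition \ref{prop:cost}.} The bus never moves upward, and it moves sideways by at most $K^2$ between its first and last stops. Hence $L\le\|x_1\|+2K^2=\|x_1\|+O(\eta Q)$.

A point $x$ in a tile of piece $j$ satisfies $\|x_1\|-\|x\|=\lambda_j+O(\eta Q)$, and $\lambda_j=O(Q)$. Each piece has mass $(1+O(\eta))Q/K$, and the route leaves a mass of $O(\eta Q)$ behind. Thus
\[
\frac1Q\int_Z(\|x_1\|-\|x\|)\,d\mu=\frac1K\sum_{j=1}^K\lambda_j+O(\eta Q)=\sum_{j=1}^K\Big(1-\frac jK\Big)\ell_j+O(\eta Q).
\]
The number of stops is $\sum_j\ell_j/s_j+O(K)$. Because $\mu(Z)=Q$ exactly, the cost minus $\Rad(Z)$ is at most
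\begin{equation}\label{eq:excess}
\sum_{j=1}^K\ell_j\Big(\alpha\Big(1-\frac jK\Big)+\frac\beta{s_j}\Big)+O(\eta Q)
=\frac AK\sum_{j=1}^K\frac{\alpha(1-j/K)s_j+\beta}{f(s_j)}+O(\eta Q).
\end{equation}
By Lemma \ref{lem:unit}, the $j$th fraction equals $\gamma(j/K)$. The right side is therefore $\kappa A+O(\eta Q)$. Finally, $A=(1+O(\eta))|Z|$ and $Q=O(|Z|)$. \qed

\subsection{Optimization problem for small capacity}

\begin{theorem}[\textbf{Optimal cost for small capacity}]\label{thm:small}
Let $\Omega$ and $\delta_0$ be as in Section \ref{sec:settings}, and let $H=\infty$. Uniformly for $1\le Q\le n$ and $\varphi\ge0$,
\[
\OPT=\Rad(D)+\kappa N+O\Big(n^2\big(Q^{-1/3}+(Q/n)^{1/2}\big)+\varphi\Big).
\]
\end{theorem}

\emph{Proof of Theorem \ref{thm:small}.} The lower bound follows from Theorem \ref{thm:lower}. If $\eta$ exceeds a small constant, cover $D$ by a path through $\Lambda_{2k}$ with length and stop count $O(n^2)$, and apply Lemma \ref{lem:split}.

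Otherwise, use tapered routes in every panel contained in $D$, and let $U$ be the part of $D$ that they do not serve. By Proposition \ref{prop:cost}, these routes cost at most $\Rad(D\setminus U)+\kappa N+O(\eta n^2)$. By Lemma \ref{lem:split}, it remains to cover $U$ by a path with length and stop count $O(\eta n^2)$.

For each column of each panel that meets $D$, take all tiles of the column's lattice that meet the column. Call such a tile \emph{residual} unless it is a completely served tile of a tapered route in that column. The residual tiles cover $U$. The tiles taken for one panel have total area $(1+O(\eta))K^2Y$, and each has area at least $f(d^*(\alpha))$. The panels that meet the boundary of $D$ have total area $O(nY)=O(\eta n^2)$. By Proposition \ref{prop:feas}, there are thus $O(\eta n^2)$ residual tiles.

Within each row of a column, the residual tiles form runs of consecutive tiles. The number of runs is at most the number of rows plus the number of pieces, which is
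\[
O(n^2/Y)+O(Kn^2/Q)=O(n^2Q^{-2/3})=O(\eta^2n^2).
\]
By Few's bound, a path of length $O(\eta n^2)$ visits one end of every run. Driving along each run and back adds $O(\eta n^2)$ to its length and gives the required path. \qed

\medskip
Since $c$ is concave, increasing and positive, \eqref{eq:avg} gives $c(\alpha)/2<\kappa<c(\alpha)$. Adding the single-bus optimum $c(\alpha)N$ to the radial cost therefore overstates the local term, by a factor that tends to $2$ as $\beta\to0$. Note also that $\kappa$ does not depend on the density of students.

\begin{corollary}[\textbf{The load determines the stop spacing}]\label{cor:rigid}
Let $Q\to\infty$, $Q=o(n)$ and $\varphi=O(n)$. For any sequence of feasible plans of cost $\OPT+o(n^2)$, the mean over all stops of $\big(\min\{d_i,2k\}-d^*(\alpha(1-t_i))\big)^2$ tends to zero.
\end{corollary}

\emph{Proof.} Theorems \ref{thm:lower} and \ref{thm:small} give $\Delta=o(n^2)$, and every plan has at least $N/(2k^2)$ stops. \qed

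\begin{corollary}[\textbf{Variants}]\label{cor:var}
The following statements hold up to the error term of Theorem \ref{thm:small}.

(a) If $k$ is an integer and stops must lie in $\Z^2$, the optimal cost is between $\Rad(D)+\kappa N$ and $\Rad(D)+(1+1/k)\kappa N$.

(b) If $Q\ge2$ and routes must also start at the school, the optimal cost is $\frac1Q\int_D(\varphi+2\alpha\|x\|)\,d\mu+\kappa N$.
\end{corollary}

\emph{Proof.} (a) The lower bound still applies. For the upper bound, round each $s_j$ up to an even integer $s_j'\le2k$, so that $\Lambda_{s_j'}\subseteq\Z^2$. The $j$th fraction in \eqref{eq:excess} is $(\alpha(1-j/K)+\beta/s_j)/w(s_j)$. It grows by a factor of at most $1+1/k$, because $w(s_j)\le w(s_j')+1$ and $w(s_j')\ge k$. The rest of the proof is unchanged.

(b) We compare with the Cap-CPPG with capacity $Q/2$ and bus price $\varphi/2$. A closed tour of load at most $Q/2$ becomes a route of that problem when its first leg is deleted. Any other tour splits into two such routes at the stop where half its load has boarded, with the first half reversed. This repeats $O(n^2/Q)$ stops in all and proves the lower bound.

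Conversely, the plan of Theorem \ref{thm:small} has $O(n^2/Q)$ routes. By Few's bound, their first stops can be joined in pairs with total length $O(n^2Q^{-1/2})$. Each pair forms a closed tour. At most one route is left over, and closing it costs $O(n+\varphi)$. \qed

\section{Analysis of the Cap-CPPG with Critical Capacity}\label{sec:crit}

In this section $\delta\equiv1$ and $R=\max_{x\in\Omega}\|x\|$. We take
\[
Q=qn,\qquad H=hn,\qquad \varphi=\varphi_0n,
\]
with fixed $q\in(0,\infty)$, $h\in(R,\infty]$ and $\varphi_0\ge0$. The condition $h>R$ leaves a bus from the farthest point some time to spare. Proofs of the lemmas, Theorem \ref{thm:critlower}, Proposition \ref{prop:herr} and Corollary \ref{cor:center} are in the Appendix.

\subsection{Trade-off constraint by distance to the school}

Let $F(L,T)=Tf(L/T)$, with $F(L,0)=0$. This function is concave, positively homogeneous and nonnegative on $[0,\infty)^2$. Hence it is superadditive and nondecreasing.

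Fix $\varepsilon>0$ and put $J=\lceil R/\varepsilon\rceil$. \emph{Band} $j$ is the set where $(j-1)\varepsilon\le\|x\|<j\varepsilon$, and $N_j$ is the area of $\Omega$ in this band. We use the same name for the band scaled by $n$. Buses are grouped into classes by the outermost band in which they work. Class $i$ has $b_in$ buses. In band $j\le i$ they drive a total of $L_{ij}n^2$, make $T_{ij}n^2$ stops and serve an area of $A_{ij}n^2$. Let $P_\varepsilon$ be the infimum of the following program in nonnegative variables:
\begin{align}
\text{minimize}\quad&\sum_{i=1}^J\Big(\varphi_0b_i+\sum_{j\le i}(\alpha L_{ij}+\beta T_{ij})\Big)\notag\\
\text{subject to}\quad&A_{ij}\le F(L_{ij},T_{ij})&&(j\le i),\label{eq:p1}\\
&L_{ij}\ge\varepsilon b_i&&(j<i),\label{eq:p2}\\
&\sum_{j\le i}A_{ij}\le qb_i,\qquad\sum_{j\le i}(L_{ij}+\tau T_{ij})\le hb_i&&(i\le J),\label{eq:p3}\\
&\sum_{i\ge j}A_{ij}\ge N_j&&(j\le J).\label{eq:p4}
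\end{align}
The duration constraint is omitted when $h=\infty$. For $T>0$ we have $F(L,T)=\max_{0\le\lambda\le L}(2k\lambda-\lambda^2/(2T))$, so this is a second-order cone program with $O(\varepsilon^{-2})$ variables. The next lemma shows that it is feasible, with $P_\varepsilon=O(1)$, and that a shortfall in \eqref{eq:p4} is cheap to repair.

\begin{lemma}\label{lem:topup}
In a solution of \eqref{eq:p1}--\eqref{eq:p3}, the left side of any one constraint \eqref{eq:p4} can be raised by any $\sigma\ge0$ while \eqref{eq:p1}--\eqref{eq:p3} remain valid and no variable decreases. The objective and $\sum_ib_i$ grow by $O(\sigma)$, uniformly in $\varepsilon$.
\end{lemma}

\begin{theorem}[\textbf{Trade-off constraint for critical capacity}]\label{thm:critlower}
For every polygon $\Omega$ and every fixed $\varepsilon>0$, we have $\OPT\ge P_\varepsilon n^2-O(n)$.
\end{theorem}

\subsection{Near-optimal herringbone plans}

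The program ignores where in its band a bus is. It also ignores whether the rows of different buses fit together. We show that neither matters for the following regions.

\begin{definition}[\textbf{Fans and balanced regions}]\label{def:fan}
A fan is a polygon
\[
\{(x,s-x):0\le s\le R,\ u(s)\le x\le v(s)\},
\]
where $u\le v$ are piecewise linear, nondecreasing and $1$-Lipschitz, and $u(0)=v(0)=0$. A polygon is balanced if it is a union, with disjoint interiors, of images of one fan under symmetries of the square grid that fix the school.
\end{definition}

A fan is thus the region between two shortest paths of equal length leaving the school in one quadrant. The rectangle $[0,a]\times[0,b]$ is the fan with $R=a+b$, $u(s)=\max\{0,s-b\}$ and $v(s)=\min\{s,a\}$. An axis-parallel rectangle is therefore balanced if the school is at a corner, at the midpoint of a side, or at the center. So is an $l_1$ ball around the school.

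Let $\Omega$ be a fan, and extend $u$ and $v$ as constants beyond $R$. The function $\rho=v-u$ is $1$-Lipschitz, and on $[0,R]$ it gives the area of the fan per unit of distance from the school. Put
\[
\rho_j=\varepsilon+\max\{\rho(s):(j-1)\varepsilon\le s\le j\varepsilon\}.
\]
Call a solution of the program \emph{strict} if it has three further properties:
\begin{itemize}
\item constraint \eqref{eq:p2} also holds for $j=i$;
\item the inequalities \eqref{eq:p3} are strict whenever $b_i>0$;
\item $\sum_iA_{ij}\ge\varepsilon\rho_j$ for all $j$.
\end{itemize}
Classes with $b_i=0$ serve no area and are dropped.

\begin{lemma}\label{lem:strict}
For a fan and small $\varepsilon$, there is a strict solution of value at most $P_\varepsilon+O(\varepsilon^{2/3})$.
\end{lemma}

Efficient traversals are horizontal or vertical, whereas buses must spread out over the whole fan. In the $l_1$ norm a monotone staircase is as short as a straight line, so both needs can be met at once.

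\begin{definition}[\textbf{Herringbone plan}]\label{def:herr}
Fix a strict solution for a fan. Put $M=\lceil n^{1/3}\rceil$, $S=M^2$, $e=\varepsilon n/M$, and $r_m=me$ for $0\le m\le JM$. The plan is built in four steps.
\begin{enumerate}
\item \textbf{Corridors.} For $\sigma=0,\dots,S$ let
\begin{align*}
X_\sigma(r_m)&=\Big(1-\frac\sigma S\Big)\big(nu(r_m/n)-e\big)+\frac\sigma S\big(nv(r_m/n)+e\big),\\
X_\sigma(r)&=\min\{X_\sigma(r_m)+r-r_m,\ X_\sigma(r_{m+1})\}\qquad(r_m\le r\le r_{m+1}).
\end{align*}
The curve $r\mapsto(X_\sigma(r),r-X_\sigma(r))$ is staircase $\sigma$. For $\sigma\ge1$, corridor $\sigma$ consists of the points $(x,r-x)$ with $X_{\sigma-1}(r)\le x\le X_\sigma(r)$.

\item \textbf{Blocks.} Let $[r_m,r_{m+1}]\subseteq[(j-1)\varepsilon n,j\varepsilon n]$, and put $W=n\rho_j/S$. Let $(\xi,\zeta)$ and $(\xi',\zeta')$ be the points of staircase $\sigma-1$ at $r_m$ and $r_{m+1}$. In band $j$, corridor $\sigma$ receives a horizontal block and a vertical block of width $W$, namely
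\[
[\xi,\xi']\times[\zeta-W,\zeta]\qquad\text{and}\qquad[\xi',\xi'+W]\times[\zeta-W,\zeta'].
\]

\item \textbf{Traversals.} Cut each block of band $j$ lengthwise into strips, one for each class $i$ with $A_{ij}>0$. Strip $i$ has width at most $nA_{ij}/(\varepsilon S)$. Cover it by lengthwise traversals of type $d_{ij}=\min\{L_{ij}/T_{ij},2k\}$.

\item \textbf{Buses.} Each corridor receives $B_i=\lceil nb_i/S\rceil$ buses of class $i$. They pass through its blocks in bands $i,i-1,\dots,1$ from the outside inward, and then drive to the school. In a band with $A_{ij}=0$ they make no stop. Otherwise put
\[
p=\frac{A_{ij}}{\varepsilon b_iw(d_{ij})},
\]
and let $\nu_-\le p<\nu_+$ be consecutive members of $\{0,1,3,5,\dots\}$. Let $z$ be the least integer with $z\nu_++(B_i-z)\nu_-\ge pB_i+3$. In each block, $z$ buses take $\nu_+$ traversals of strip $i$ each, and the others take $\nu_-$ each. Empty traversals are added as needed. The $z$ buses chosen are those for which the blocks of this band where they have so far taken $\nu_+$ traversals have the least total length.
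\end{enumerate}
A student who lies in several tiles is assigned to any one of them.
\end{definition}

A bus that makes an odd number of traversals in alternating directions leaves the block at its far end. This is the reason for the set $\{0,1,3,5,\dots\}$. The selection rule in step 4 keeps every bus close to the average of its class.

\begin{proposition}[\textbf{Feasibility and cost of the herringbone plan}]\label{prop:herr}
Fix a strict solution of value $P$ for a fan. For all large $n$, its herringbone plan is well defined and feasible, and it costs at most $Pn^2+O(n^{5/3})$. The implicit constant may depend on the solution.
\end{proposition}

\subsection{Optimization problem for critical capacity}

\begin{theorem}[\textbf{Optimal cost for critical capacity}]\label{thm:crit}
Let $\Omega$ be balanced, let $\delta\equiv1$, and let $Q=qn$, $H=hn$ and $\varphi=\varphi_0n$ with $h>R$. Then $V=\lim_{n\to\infty}\OPT/n^2$ exists, and as $\varepsilon\to0$,
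\[
P_\varepsilon\le V\le P_\varepsilon+O(\varepsilon^{2/3}).
\]
For fixed small $\varepsilon$ and all large $n$, herringbone plans give a $(1+O(\varepsilon^{2/3}))$-approximation.
\end{theorem}

\emph{Proof of Theorem \ref{thm:crit}.} The value of the program is homogeneous in $(N_1,\dots,N_J)$. Its value for $\Omega$ is therefore the sum of its values for the congruent fans that form $\Omega$. Apply Lemma \ref{lem:strict} and Proposition \ref{prop:herr} to each fan, and Theorem \ref{thm:critlower} to $\Omega$. This gives
\[
P_\varepsilon\le\liminf_{n\to\infty}\OPT/n^2\le\limsup_{n\to\infty}\OPT/n^2\le P_\varepsilon+O(\varepsilon^{2/3}).
\]
Letting $\varepsilon\to0$ shows that the limit exists. By \eqref{eq:board} and Lemma \ref{lem:unit}, every plan costs at least $c(\alpha)(N-2k^2)$. Thus $V>0$, and the last claim follows. \qed

\medskip
Because the lower bound sees only distances to the school, it can also compare different sites.

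\begin{corollary}[\textbf{Best school location}]\label{cor:center}
Let $D$ be an axis-parallel $an\times bn$ rectangle with $\delta\equiv1$, and let $Q,H,\varphi$ be as above with $h>(a+b)/2$. Let $V$ be the limit in Theorem \ref{thm:crit} when the school is at the center. Then the infimum of $\OPT/n^2$ over all school locations in $D$ also tends to $V$.
\end{corollary}

\subsection{Summary of results}

One range of growing capacities remains. If $Q/n\to\infty$, $\varphi=O(n)$ and $H=\infty$, then capacity does not matter and the single-bus value of \cite{ZCS} applies. Indeed, every plan costs at least $c(\alpha)(N-2k^2)$. In the other direction, the tiles of $\Lambda_{d^*(\alpha)}$ that meet $D$ have area $N+O(n)$ and form $O(n)$ runs. The runs in neighboring rows can be swept up and down within squares of side $\sqrt n$, and the squares joined, with extra length $O(n^{3/2})$. Lemma \ref{lem:split} then gives a plan of cost $c(\alpha)N+o(n^2)$. Table \ref{tab:sum} lists the three cases.

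\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Capacity & Region and density & Duration limit & $\OPT$ up to $o(n^2)$\\ \hline
$Q\to\infty$, $Q=o(n)$ & polygon, positive Lipschitz & none & $\Rad(D)+\kappa N$\\ \hline
$Q=qn$ & balanced, uniform & $hn$ with $h>R$, or none & $n^2\lim_{\varepsilon\to0}P_\varepsilon$\\ \hline
$Q/n\to\infty$ & polygon, positive Lipschitz & none & $c(\alpha)N$\\ \hline
\end{tabular}
\caption{Optimal cost with unrestricted stop locations and $\varphi=O(n)$}\label{tab:sum}
\end{table}

\section{Conclusion}\label{sec:conc}

In the rectilinear model with continuous demand, the joint choice of stops, zones and capacitated routes can be optimized asymptotically, with exact constants, in each setting of Table \ref{tab:sum}. For small capacity, the price of length that governs a bus falls linearly with its load. This rule yields both the cost and the stop spacing. For critical capacity on a balanced region, distance to the school is the only geometric information that matters, even under a limit on duration.

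Three questions are left open. Our formula is sharp only as $Q\to\infty$, and we do not determine the local constant for buses that make a bounded number of stops. When stops must lie at intersections, we determine the constant only within a factor $1+1/k$. Finally, for critical capacity and a school at a general point of a rectangle, Theorem \ref{thm:critlower} gives a lower bound and the four quadrants, which are fans, give an upper bound. We have not determined the optimum in that case.

\appendix
\section{Proof of Analytical Results in Section \ref{sec:crit}: Critical Capacity}

\subsection{Proof of Lemma \ref{lem:topup}}

Choose $a_0\in(0,q]$ with $R+a_0/k+\tau a_0/(2k^2)\le h$. This choice does not depend on $\varepsilon$. To raise the $j$th sum by $\sigma$, add
\[
\frac{\sigma}{a_0}\text{ to }b_j,\qquad \frac{\varepsilon\sigma}{a_0}\text{ to each }L_{jj'}\ (j'<j),\qquad\Big(\frac\sigma k,\frac{\sigma}{2k^2},\sigma\Big)\text{ to }(L_{jj},T_{jj},A_{jj}).
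\]
This increment satisfies \eqref{eq:p1}--\eqref{eq:p3}, since $F(\sigma/k,\sigma/(2k^2))=\sigma$ and $(j-1)\varepsilon\le R$. Those constraints define a convex cone, so the sum satisfies them too. The increment has cost $O(\sigma)$. \qed

\subsection{Proof of Theorem \ref{thm:critlower}}

Write $\psi(x)=\|x\|$. We use only that $\psi$ is nonnegative, $1$-Lipschitz and zero at the school, together with the distribution of $\psi$ under area on $D$.

Take a feasible plan, apply the boarding convention, and draw each leg as a straight segment. Call a stop $x$ \emph{regular} if $\psi(x)<J\varepsilon n$ and $\psi(x)$ differs by more than $2k$ from every multiple of $\varepsilon n$. Discard the routes with no regular stop. The class of any other route is the largest index of a band that contains one of its regular stops.

Let $b_in$ be the number of routes of class $i$. For $j\le i$, let $L_{ij}n^2$ be their total length in band $j$. Let $T_{ij}n^2$ be the number of their regular stops in that band, and let $A_{ij}n^2$ be the area that boards at these stops.

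The constraints \eqref{eq:p3} follow from feasibility. A route of class $i$ crosses every band $j<i$ on its way to the school, which gives \eqref{eq:p2}. If $x_m$ is a regular stop in band $j$, then the first $\min\{d_m,2k\}$ units of the next leg lie in band $j$. By \eqref{eq:board},
\[
|Z_m|\le f(d_m)=F(\min\{d_m,2k\},1).
\]
Since $F$ is superadditive, nondecreasing and homogeneous, \eqref{eq:p1} follows.

Consider a student in band $j$ at whose location $\psi$ differs by more than $3k$ from every multiple of $\varepsilon n$. This student boards at a regular stop in band $j$. The remaining students occupy an area of $O(n)$. So \eqref{eq:p4} holds up to a total shortfall of $O(1/n)$. By Lemma \ref{lem:topup}, $P_\varepsilon$ is at most the cost of the plan divided by $n^2$, plus $O(1/n)$. \qed

\subsection{Proof of Lemma \ref{lem:strict}}

Start with a solution of value at most $P_\varepsilon+\varepsilon=O(1)$, and modify it in three steps.

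First, set all variables of the classes $i\le\varepsilon^{-2/3}$ to zero. These classes serve only bands within distance $\varepsilon^{1/3}$ of the school, so the total shortfall in \eqref{eq:p4} is $O(\varepsilon^{2/3})$. By \eqref{eq:p2}, each remaining class has $\sum_jL_{ij}\ge\varepsilon^{1/3}b_i/2$. Since $\alpha>0$, we get $\sum_ib_i=O(\varepsilon^{-1/3})$.

Second, note that $0\le\varepsilon\rho_j-N_j\le2\varepsilon^2$ for $j<J$, and that $0\le\varepsilon\rho_J-N_J=O(\varepsilon)$. Lemma \ref{lem:topup} therefore achieves $\sum_iA_{ij}\ge\varepsilon\rho_j$ for all $j$ at a cost of $O(\varepsilon^{2/3})$. We still have $\sum_ib_i=O(\varepsilon^{-1/3})$.

Third, let $\theta=3\varepsilon/(h-R)$, or $\theta=\varepsilon$ if $h=\infty$. We may assume $\theta\le1$. Add $\theta\varepsilon b_i$ to each $L_{ij}$ with $j<i$, add $(1+\theta)\varepsilon b_i$ to $L_{ii}$, and then replace $b_i$ by $(1+\theta)b_i$. Now \eqref{eq:p2} holds for all $j\le i$, and the capacity constraint is strict when $b_i>0$. In terms of the old $b_i$, the left side of the duration constraint grows by at most $(\theta R+2\varepsilon)b_i$. For finite $h$ its right side grows by $\theta hb_i=(\theta R+3\varepsilon)b_i$, so it also becomes strict. This step costs $O(\varepsilon\sum_ib_i)=O(\varepsilon^{2/3})$. \qed

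\subsection{Proof of Proposition \ref{prop:herr}}

The quantities $M$, $W$ and $B_i$ are of order $n^{1/3}$, while $e$ and $S$ are of order $n^{2/3}$.

\emph{The corridors cover $D$.} Since $u$ and $v$ are nondecreasing and $1$-Lipschitz, we have $0\le X_\sigma(r_{m+1})-X_\sigma(r_m)\le e$. The two formulas for $X_\sigma$ are therefore consistent. Between $r_m$ and $r_{m+1}$, each staircase runs first horizontally and then vertically. The functions $X_\sigma$ increase with $\sigma$. For $r\in[r_m,r_{m+1}]$,
\[
X_0(r)\le nu(r_{m+1}/n)-e\le nu(r/n),\qquad X_S(r)\ge nv(r_m/n)+e\ge nv(r/n).
\]
So every point of $D$ lies in a corridor.

\emph{The blocks cover the corridors.} Use the notation of step 2. At $r=r_m$ and at $r=r_{m+1}$,
\[
X_\sigma(r)-X_{\sigma-1}(r)=\frac{n\rho(r/n)+2e}{S}\le W.
\]
Let $(x,y)$ lie in corridor $\sigma$, with $r=x+y\in[r_m,r_{m+1}]$. The inequality $x\le X_\sigma(r)$ gives $y\ge\zeta-W$ and $x\le\xi'+W$. If $x\ge\xi'$, then $y\le r_{m+1}-\xi'=\zeta'$, and the point is in the vertical block. If $x<\xi'$, then $x\ge X_{\sigma-1}(r)$ forces $x\ge\xi+r-r_m$. In that case $x\ge\xi$ and $y\le\zeta$, and the point is in the horizontal block.

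\emph{The buses serve all traversals.} The strips of step 3 exist because $\sum_iA_{ij}\ge\varepsilon\rho_j$. If $A_{ij}>0$, then \eqref{eq:p1} forces $L_{ij},T_{ij}>0$, so $d_{ij}$ is defined and positive. By Lemma \ref{lem:geom}(c), strip $i$ needs at most
\[
\frac{nA_{ij}}{\varepsilon Sw(d_{ij})}+3\le pB_i+3
\]
traversals. Since $\nu_-\le p<\nu_+$ and $B_i\to\infty$, we have $0\le z\le B_i$ for large $n$. Step 4 therefore assigns every traversal to a bus.

\emph{Each bus stays close to the average of its class.} Fix a corridor, a class $i$ and a band $j\le i$ with $A_{ij}>0$. Write $d=d_{ij}$ and $w=w(d)$. The corridor has $2M$ blocks in this band. Each has length at most $e+W$, and their total length is $M(e+W)=\varepsilon n+O(n^{2/3})$.

For each bus, consider the total length of the blocks in which it has so far taken $\nu_+$ traversals. These totals never differ by more than $e+W$, because adding a number at most $e+W$ to the $z$ smallest totals preserves this property. At the end of the band their mean is $z/B_i$ times the total length of the blocks, and
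\[
\frac z{B_i}=\frac{p-\nu_-}{\nu_+-\nu_-}+O(n^{-1/3}).
\]
Fix one bus, and let it take $\nu$ traversals in a block of length $\lambda$. For every fixed function $\chi$ that is affine on $[\nu_-,\nu_+]$, it follows that
\begin{equation}\label{eq:chi}
\sum_{\text{blocks}}\chi(\nu)\lambda=\chi(p)\,\varepsilon n+O(n^{2/3}).
\end{equation}
This applies to $\chi(\nu)=\nu$ and to $\chi(\nu)=\max\{1,\nu\}$.

\emph{Resources used by one bus.} The two ends of a block lie within $O(W)$ of the ends of the corresponding staircase segment. Since $\nu$ is zero or odd, the bus crosses the block and reaches the next one by driving at most $\max\{1,\nu\}\lambda+O(W)$. By Lemma \ref{lem:geom}, it makes at most $\nu\lambda/d+O(1)$ stops there and collects at most $\nu\lambda w+O(1)$ students. By \eqref{eq:chi}, its length, stop count and load in band $j$ are at most
\[
\max\{1,p\}\,\varepsilon n,\qquad p\varepsilon n/d,\qquad p\varepsilon nw,
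\]
each up to an error of $O(n^{2/3})$.

Constraint \eqref{eq:p1} reads $A_{ij}\le T_{ij}dw$, and $T_{ij}d\le L_{ij}$. Strictness gives $\varepsilon\le L_{ij}/b_i$. Since $p\varepsilon=A_{ij}/(b_iw)$, the three quantities above are at most
\[
nL_{ij}/b_i,\qquad nT_{ij}/b_i,\qquad nA_{ij}/b_i.
\]
The same bounds hold when $A_{ij}=0$, since the bus then only crosses the band.

Every staircase starts within $O(e)$ of the school, so the final drive adds $O(n^{2/3})$. Replacing the drives between consecutive stops by shortest paths does not increase length, and buses without stops are removed. Now sum over the bands. Since the inequalities \eqref{eq:p3} are strict, each bus has load at most $qn$ and duration at most $hn$ for large $n$. There are at most $SB_i=nb_i+O(n^{2/3})$ buses of class $i$. The total cost is therefore at most $Pn^2+O(n^{5/3})$. \qed

\subsection{Proof of Corollary \ref{cor:center}}

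Assume $a\ge b$, and place the school at a point $o$ of the unscaled rectangle. Let $\mathcal A(s)$ be the area of the rectangle within distance $s$ of $o$, and let $\mathcal A_*(s)$ be the same function for the center.

The axis-parallel lines through $o$ cut the rectangle into four rectangles, possibly degenerate, whose heights sum to $2b$. Write $\mathcal A'=g_1+g_2+g_3+g_4$ accordingly. Each $g_m$ is nonnegative and $1$-Lipschitz, vanishes at $0$ and for large $s$, and is at most the height of its rectangle. Both $\int_0^sg_m$ and $\int_s^\infty g_m$ are therefore at least $g_m(s)^2/2$. By the Cauchy--Schwarz inequality,
\[
\mathcal A'(s)\le\Phi(\mathcal A(s)),\qquad\text{where }\ \Phi(y)=\min\Big\{\sqrt{8y},\ 2b,\ \sqrt{8(ab-y)}\Big\}.
\]
For the center, $\mathcal A_*'(s)=4\min\{s,\,b/2,\,(a+b)/2-s\}$ on $[0,(a+b)/2]$, and equality holds.

Let $\omega=\mathcal A_*^{-1}\circ\mathcal A$, where $\mathcal A_*^{-1}$ takes values in $[0,(a+b)/2]$. This function is continuous and nondecreasing, with $\omega(0)=0$. It has $\omega'=\mathcal A'/\Phi(\mathcal A)\le1$ wherever $0<\mathcal A<ab$, and it is constant afterward. Hence
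\[
\psi(x)=n\,\omega(\|x/n-o\|)
\]
is nonnegative, $1$-Lipschitz and zero at the school $no$. Its distribution on $D$ is that of the distance to the center.

The proof of Theorem \ref{thm:critlower} applies with this $\psi$. It gives $\OPT\ge P_\varepsilon n^2-O(n)$ uniformly in $o$, where $P_\varepsilon$ is the value of the program for the central school. (If no feasible plan exists, then $\OPT=\infty$.) Let $n\to\infty$ and then $\varepsilon\to0$. By Theorem \ref{thm:crit}, the resulting lower bound is $V$, and the center attains it. \qed

\end{document}
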